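# A Short Proof of Core Emptiness in Robust Newsvendor Games with Non-overlapping Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a robust newsvendor game, retailers pool their inventory and fix proportional profit shares without knowing their joint demand distribution. Doan and Nguyen proved that the core is empty when only the discrete marginal distributions of three or more disjoint blocks of retailers are known, under non-degeneracy conditions on the blocks' optimal orders. We give a short, self-contained proof that applies one elementary coupling to two partitions. It holds for arbitrary non-negative demands and needs only three distinct blocks such that, at their own optimal orders, the first can have leftover stock, the second can run short, and the third orders a positive quantity.

*Key words:* cooperative games; newsvendor games; Fréchet classes; coupling; core

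## 1. Introduction

Retailers gain from sharing inventory because the surplus of one can cover the shortage of another. The size of this gain depends on how their demands move together. If the joint demand distribution is known, the expected profit can always be divided so that no coalition wishes to leave (Müller et al. [7]).

Doan and Nguyen [4] study what happens when only some marginal distributions are known and the profit shares must be stable under every compatible joint distribution. Their main result [4, Theorem 3] concerns discrete marginals on a partition of the retailers into at least three blocks. It states that no stable shares exist if every block has a positive optimal order, one block orders more than its smallest demand, and another orders less than its largest.

Our proof rests on one observation. Split the retailers into two or more groups of blocks, and fix any compatible demand distribution within each group. The groups can be coupled so that pooling *between* them gains nothing. Stable shares must therefore be proportional to the groups' stand-alone profits. Now merge two blocks and let their demands be independent. The total stand-alone profit rises, while that of a third block stays the same. The third block would then need two different shares.

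### 1.1. Contributions and paper outline

Section 2 describes the model, and the appendices contain all proofs. Our contributions are as follows.

(1) In Section 3.1, we prove [4, Theorem 3] directly from the definitions. We drop discreteness and require a positive order from only one additional block. This also proves the extension to continuous demands indicated in [4, Remark 5(iii)].

(2) In Section 3.2, as a by-product, we characterize the existence of core solutions when there are at least three retailers, each block is a single retailer, and all optimal orders are positive.

### 1.2. Related Literature and Proof Techniques

Newsvendor games go back to Hartman [5]. For a known distribution, Montrucchio and Scarsini [6] and Chen and Zhang [2] construct core allocations explicitly.

The only earlier proof of the non-existence theorem that we know is the one in [4]. It solves the worst-case ordering problem using a reformulation of Doan and Natarajan [3], and identifies the order of any core solution. It then builds a worst-case distribution from three pieces, exchanges small masses between duplicated atoms, and computes the effect of this perturbation on two expected profits. Our proof needs no reformulation, no identification of the order, and no perturbation.

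We do keep two ideas from [4, Appendices C.3 and C.4]. We sum the stability inequalities over the same two partitions, and our coupling is a two-piece version of their mixture of product measures. The new step is to choose the distribution of the merged pair *first* and couple it to the other blocks *afterwards*. The stability inequalities are then tight for both partitions, and nothing remains to be estimated.

Both of our lemmas are known in substance, and we prove them in full. Lemma 1 is the newsvendor form of the additivity of expected shortfall for risks with a common tail event (Wang and Zitikis [8, 9]). Its proof uses the standard splitting of an atom at a quantile (Acerbi and Tasche [1]) and the dual bound underlying the allocations in [2, 6]. Lemma 2 is one direction of [4, Lemma 3].

## 2. Framework for Robust Newsvendor Games

### 2.1. Newsvendor Games

Each retailer $i$ in a finite set $\mathcal N$ faces a random demand $\tilde d_i\ge 0$. The unit cost $c$ and the unit price $p$ satisfy $0<c<p$, and we set $\alpha=(p-c)/p$. For any vector $\boldsymbol x$, write $x(\mathcal S)=\sum_{i\in\mathcal S}x_i$. Under a demand distribution $P$, the expected profit of a coalition $\mathcal S$ from an order $y\ge0$, and its optimal profit, are

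$$
v_P(y,\mathcal S)=p\,\mathbb E_P\big[\min\{\tilde d(\mathcal S),y\}\big]-cy,
\qquad
\bar v_P(\mathcal S)=\max_{y\ge0}v_P(y,\mathcal S)\ge 0 .
$$

As in [4], the optimal order is taken to be the lower $\alpha$-quantile

$$
y_P^*(\mathcal S)=\min\{t\ge0 : P(\tilde d(\mathcal S)\le t)\ge\alpha\}.
$$

Its optimality is classical and is also shown in the proof of Lemma 1.

The benefit of pooling comes from the inequality

$$
\min\Big\{\sum_j d_j,\sum_j y_j\Big\}\ \ge\ \sum_j\min\{d_j,y_j\}. \tag{1}
$$

The two sides differ by $\min\{\sum_j(d_j-y_j)^+,\sum_j(y_j-d_j)^+\}$. Hence (1) is strict exactly when $d_j<y_j$ for some $j$ and $d_k>y_k$ for some $k$.

### 2.2. Robust Newsvendor Games

Let $\mathcal N_1,\dots,\mathcal N_R$ be a partition of $\mathcal N$ into non-empty *blocks*. The demand vector of block $r$ has a known distribution $P_r$. The ambiguity set $\mathcal P$ is the Fréchet class of all joint distributions with these marginals. We abbreviate

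$$
D_r=\tilde d(\mathcal N_r),\qquad q_r=y^*_{P_r}(\mathcal N_r),\qquad \bar v_r=\bar v_{P_r}(\mathcal N_r).
$$

A *decision* of a coalition $\mathcal S$ consists of an order $y$ and shares $\boldsymbol z\in\mathbb R^{\mathcal S}$ with $z(\mathcal S)=1$. Under $P$, it pays $z_i\,v_P(y,\mathcal S)$ to retailer $i$.

The admissible orders are those of [4]. A coalition inside one block uses its known optimal order, and any other proper coalition may use any $y\ge0$. In both cases $y_P^*(\mathcal S)$ is admissible for every $P\in\mathcal P$. The grand coalition must choose an order whose expected profit is positive for every $P\in\mathcal P$, although Theorem 1 does not use this restriction.

**Definition 1** ([4]). Given a decision $(y,\boldsymbol z)$ of $\mathcal N$, a non-empty coalition $\mathcal S\subsetneq\mathcal N$ *breaks away* if there are a decision $(\hat y,\hat{\boldsymbol z})$ of $\mathcal S$ and a distribution $P\in\mathcal P$ such that

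$$
\hat z_i\,v_P(\hat y,\mathcal S)>z_i\,v_P(y,\mathcal N)\quad\text{for all } i\in\mathcal S.
$$

If no coalition breaks away, $(y,\boldsymbol z)$ is a *core solution*.

## 3. Robust Newsvendor Games with Non-overlapping Marginals

### 3.1. Non-existence of Core Solutions

The first lemma provides a coupling under which pooling between groups is worthless.

**Lemma 1.** *Let $\mathcal T_1,\dots,\mathcal T_k$ be a partition of $\mathcal N$, and let $Q_j$ be any demand distribution for $\mathcal T_j$.*

*(a) If $y^*_{Q_j}(\mathcal T_j)>0$, then $\bar v_{Q_j}(\mathcal T_j)>0$.*

*(b) There is a joint distribution $P$ with marginals $Q_1,\dots,Q_k$ such that $v_P(y,\mathcal N)\le\sum_j\bar v_{Q_j}(\mathcal T_j)$ for all $y\ge0$.*

The proof, in Appendix A.1, lets a single coin toss decide whether all groups have low demand or all have high demand. The second lemma, proved in Appendix A.2, turns Definition 1 into the usual core inequalities.

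**Lemma 2.** *If $(y,\boldsymbol z)$ is a core solution, then $\bar v_P(\mathcal S)\le z(\mathcal S)\,v_P(y,\mathcal N)$ for all $P\in\mathcal P$ and all non-empty $\mathcal S\subsetneq\mathcal N$.*

Together, the lemmas determine the share of each group. Applying them before and after merging two blocks gives the main result, which is proved in Appendix A.3.

**Theorem 1.** *Let $\mathcal N_1,\dots,\mathcal N_R$ be a partition of $\mathcal N$, and let $P_1,\dots,P_R$ be arbitrary distributions of non-negative demands. Suppose that three distinct indices $r_1,r_2,r_3$ satisfy*

$$
\mathbb P(D_{r_1}<q_{r_1})>0,\qquad \mathbb P(D_{r_2}>q_{r_2})>0,\qquad q_{r_3}>0 .
$$

*Then the robust newsvendor game with ambiguity set $\mathcal P$ has no core solution.*

**Remark 1.** i) Theorem 3 of [4] assumes that $R\ge3$, that all $P_r$ are discrete, that all $q_r$ are positive, and that $q_{r_1}>d_{\min}(\mathcal N_{r_1})$ and $q_{r_2}<d_{\max}(\mathcal N_{r_2})$ for some $r_1\ne r_2$. Here $d_{\min}$ and $d_{\max}$ are the extreme values of a block's total demand. The last two inequalities are our first two conditions, and any remaining index serves as $r_3$. Theorem 1 therefore contains that result.

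ii) If $D_r$ has no atoms, then $\mathbb P(D_r<q_r)=\alpha$, $\mathbb P(D_r>q_r)=1-\alpha$, and $q_r>0$. Thus the core is empty whenever $R\ge3$ and the block totals are continuously distributed.

### 3.2. Existence of Core Solutions with Univariate Marginals

When the blocks are single retailers with positive optimal orders, the same argument also settles the cases that Theorem 1 leaves open.

**Proposition 1.** *Suppose that $|\mathcal N|\ge3$, and that $\mathcal N_i=\{i\}$ and $q_i>0$ for all $i\in\mathcal N$. Let $a_i=\mathbb P(\tilde d_i<q_i)$ and $b_i=\mathbb P(\tilde d_i>q_i)$. A core solution exists if and only if at least one of the following holds:*

*(i) at most one retailer has a demand that is not almost surely constant;*

*(ii) $a_i=0$ and $\sum_{j\ne i}b_j\le1-\alpha$ for all $i$;*

*(iii) $b_i=0$ and $\sum_{j\ne i}a_j\le\alpha$ for all $i$.*

The proof is in Appendix B. For identical non-constant discrete marginals, (ii) and (iii) reduce to the two thresholds in [4, Proposition 2].

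## 4. Conclusion

With non-overlapping marginals, stable shares must be proportional to stand-alone profits for every division of the blocks into two or more groups, whatever the dependence within each group. A pooling gain between two blocks is therefore incompatible with a positive stand-alone profit for a third. This proves the theorem of Doan and Nguyen for arbitrary demand distributions. The coupling requires disjoint blocks, and we do not address overlapping marginals.

## Appendix A: Proofs for Results Related to Core Non-existence

### A.1. Proof of Lemma 1

*Proof.* Consider any mixture $Q=\alpha Q^-+(1-\alpha)Q^+$ of demand distributions for a coalition $\mathcal T$, and write $D=\tilde d(\mathcal T)$. Bound $\min\{D,y\}$ by $D$ under $Q^-$ and by $y$ under $Q^+$. Since $(1-\alpha)p=c$, the terms in $y$ cancel, leaving

$$
v_Q(y,\mathcal T)\le(p-c)\,\mathbb E_{Q^-}[D]\qquad\text{for all }y\ge0. \tag{2}
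$$

Every distribution $Q$ has a decomposition that makes (2) tight at $q=y_Q^*(\mathcal T)$. Indeed, $Q(D<q)\le\alpha\le Q(D\le q)$, so for some $\theta\in[0,1]$ the function $w=\mathbf 1_{\{D<q\}}+\theta\mathbf 1_{\{D=q\}}$ has mean $\alpha$. Let $Q^-$ and $Q^+$ have densities $w/\alpha$ and $(1-w)/(1-\alpha)$ with respect to $Q$. Then $D\le q$ almost surely under $Q^-$, and $D\ge q$ almost surely under $Q^+$. Hence (2) is an equality at $y=q$, so $q$ is optimal and

$$
\bar v_Q(\mathcal T)=(p-c)\,\mathbb E_{Q^-}[D]. \tag{3}
$$

(a) If $q>0$, then $Q(D=0)<\alpha$. Thus $Q^-(D=0)\le Q(D=0)/\alpha<1$, and (3) is positive.

(b) Decompose each $Q_j$ in this way and set

$$
P=\alpha\,(Q_1^-\otimes\dots\otimes Q_k^-)+(1-\alpha)\,(Q_1^+\otimes\dots\otimes Q_k^+).
$$

The marginal of $P$ on $\mathcal T_j$ is $Q_j$. Applying (2) to $P$ and (3) to each $Q_j$ gives

$$
v_P(y,\mathcal N)\le(p-c)\sum_j\mathbb E_{Q_j^-}\big[\tilde d(\mathcal T_j)\big]=\sum_j\bar v_{Q_j}(\mathcal T_j).\qquad\square
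$$

### A.2. Proof of Lemma 2

*Proof.* Let $x_i=z_i\,v_P(y,\mathcal N)$. No single retailer breaks away, so $x_i\ge\bar v_P(\{i\})\ge0$. Suppose that $\epsilon=(\bar v_P(\mathcal S)-x(\mathcal S))/|\mathcal S|$ is positive. Then $\bar v_P(\mathcal S)>0$, and the shares $\hat z_i=(x_i+\epsilon)/\bar v_P(\mathcal S)$, $i\in\mathcal S$, sum to one. With the order $y_P^*(\mathcal S)$, they pay each member $x_i+\epsilon$ under $P$. So $\mathcal S$ breaks away, a contradiction. $\square$

### A.3. Proof of Theorem 1

*Proof.* Relabel the blocks so that $(r_1,r_2,r_3)=(1,2,3)$, and suppose that $(y,\boldsymbol z)$ is a core solution.

*Step 1: Shares are proportional to stand-alone profits.* Let $\mathcal T_1,\dots,\mathcal T_k$, with $k\ge2$, be a partition of $\mathcal N$ into unions of blocks. Let $Q_j$ be any distribution for $\mathcal T_j$ with the prescribed block marginals, and put $W=\sum_j\bar v_{Q_j}(\mathcal T_j)$. The distribution $P$ of Lemma 1(b) belongs to $\mathcal P$, so Lemma 2 gives

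$$
\bar v_{Q_j}(\mathcal T_j)\le z(\mathcal T_j)\,v_P(y,\mathcal N),\qquad j=1,\dots,k.
$$

These inequalities sum to $W\le v_P(y,\mathcal N)$, and Lemma 1(b) gives the reverse inequality. All of them are therefore equalities:

$$
\bar v_{Q_j}(\mathcal T_j)=z(\mathcal T_j)\,W,\qquad j=1,\dots,k. \tag{4}
$$

*Step 2: Merging two blocks.* For the partition into the original blocks, the total is $W=\sum_r\bar v_r$. Now merge $\mathcal N_1$ and $\mathcal N_2$, and give their union the independent distribution $Q=P_1\otimes P_2$. The new partition has $R-1\ge2$ parts. Call its total $W'$.

By independence, the event $\{D_1<q_1,\ D_2>q_2\}$ has positive probability under $Q$, and (1) is strict on this event. Hence

$$
\bar v_Q(\mathcal N_1\cup\mathcal N_2)\ \ge\ v_Q(q_1+q_2,\mathcal N_1\cup\mathcal N_2)\ >\ \bar v_1+\bar v_2,
$$

so $W'>W$. But $\mathcal N_3$ is a part of both partitions, and (4) gives

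$$
z(\mathcal N_3)\,W=\bar v_3=z(\mathcal N_3)\,W'.
$$

This is impossible, since $\bar v_3>0$ by Lemma 1(a). $\square$

## Appendix B: Proof of Proposition 1

*Proof.* Let $\mathcal C_i=\mathcal N\setminus\{i\}$ and $W=\sum_i\bar v_i$. Every $\bar v_i$ is positive by Lemma 1(a).

*Step 1: A core solution exists if and only if*

$$
\bar v_P(\mathcal C_i)=\sum_{j\ne i}\bar v_j\qquad\text{for all } i\in\mathcal N \text{ and } P\in\mathcal P. \tag{5}
$$

Given a core solution, apply (4) to the partition into singletons and to the partition $\{i\},\mathcal C_i$ with the marginals of $P$. This gives $z_iW=\bar v_i=z_i(\bar v_i+\bar v_P(\mathcal C_i))$, and (5) follows.

Conversely, assume (5), and take $y=\sum_iq_i$ and $z_i=\bar v_i/W$. By (1), $v_P(y,\mathcal N)\ge W>0$ for all $P\in\mathcal P$, so $y$ is admissible. Any proper coalition $\mathcal S$ lies in some $\mathcal C_i$, and (1) and (5) give

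$$
\bar v_P(\mathcal S)\le\bar v_P(\mathcal C_i)-\sum_{j\in\mathcal C_i\setminus\mathcal S}\bar v_j=z(\mathcal S)\,W\le z(\mathcal S)\,v_P(y,\mathcal N).
$$

Thus $\mathcal S$ cannot pay all of its members more, and $(y,\boldsymbol z)$ is a core solution.

*Step 2: Evaluating (5).* Adding a constant demand $\delta$ to a coalition raises its optimal order by $\delta$ and its optimal profit by $(p-c)\delta$. Hence (i) implies (5).

Suppose now that (i) fails. If neither of the vectors $\boldsymbol a,\boldsymbol b$ is zero, then $a_j>0$ and $b_k>0$ for some $j\ne k$. In this case (ii) and (iii) fail, and the core is empty by Theorem 1.

It remains to treat $\boldsymbol a=\boldsymbol 0$ and $\boldsymbol b=\boldsymbol 0$. In both cases, (1) is almost surely an equality at the orders $q_j$. The order $t_i=\sum_{j\ne i}q_j>0$ thus earns exactly $\sum_{j\ne i}\bar v_j$ for $\mathcal C_i$, so (5) says that $t_i$ is optimal for $\mathcal C_i$ under every $P\in\mathcal P$. The concave function $v_P(\cdot,\mathcal C_i)$ has left derivative $pP(\tilde d(\mathcal C_i)\ge t_i)-c$ and right derivative $pP(\tilde d(\mathcal C_i)>t_i)-c$ at $t_i$. Optimality of $t_i$ is therefore equivalent to

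$$
P\big(\tilde d(\mathcal C_i)<t_i\big)\le\alpha
\qquad\text{and}\qquad
P\big(\tilde d(\mathcal C_i)>t_i\big)\le1-\alpha .
$$

If $\boldsymbol a=\boldsymbol 0$, the first probability is zero and the second equals $P(\bigcup_{j\ne i}\{\tilde d_j>q_j\})$. This is at most $\min\{1,\sum_{j\ne i}b_j\}$, and the bound is attained in $\mathcal P$. To see this, lay arcs of lengths $b_j$, $j\ne i$, end to end around a circle of length one, and choose a uniform point. Draw $\tilde d_j$ from $P_j$ conditioned on $\tilde d_j>q_j$ if the point lies in arc $j$, and set $\tilde d_j=q_j$ otherwise. Draw $\tilde d_i$ independently from $P_i$. Since $1-\alpha<1$, condition (5) is equivalent to (ii).

If $\boldsymbol b=\boldsymbol 0$, the same argument applied to the events $\{\tilde d_j<q_j\}$ shows that (5) is equivalent to (iii). $\square$
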